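# MINIMAX REGRET ON THE EXTENDED SIMPLEX

Claude

*Autonomous unpublished manuscript*

**Abstract.** We determine the cost of learning sequentially the log-optimal combination of $N$ functions when the coefficients may be negative. Let $K$ be a compact convex set of portfolios of dimension $d=N-1$. The returns may come from any set on which these portfolios stay solvent, provided that the set of all solvent portfolios, the extended simplex, is bounded. For each such market the minimax logarithmic regret in $n$ rounds is $\frac d2\ln\frac n{2\pi}+\ln V+o(1)$, where $V$ is an explicit information volume. No smoothness of $K$ and no bound on ratios of returns is assumed. We prove that $V\le \pi^{N/2}/\Gamma(N/2)$, with equality exactly when $K$ is a simplex and contains every solvent portfolio. For fixed $N$, the worst regret over all these markets exceeds that of Cover's market without short sales by only $o(1)$. We also give a strategy with regret at most $\frac d2\ln(1+n/d)+6d$ for every $n$. The results apply to the Monte Carlo inverse problem and to online learning of quantum states. Our strategies are mixtures, and we make no claim about their running time.

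*Key words and phrases.* inverse problem, Kelly principle, universal portfolio, Fisher information, equilibrium measure, quantum state.

## 1. Introduction

Let $g_1,\dots,g_N$ be nonnegative functions on a measure space $(\Omega,\mathcal F,\mu)$ and let $c_i>0$. To solve $\int g_if\,d\mu=c_i$, LePage, Podgórski and Ryznar [15] put $X_i=g_i/c_i$, select a working probability $P$, and take $f=(dP/d\mu)/X^*$. The projection density $X^*=u^*\cdot\mathbf X$ maximizes $E\ln(u\cdot\mathbf X)$ over the *extended simplex*

$$\{u\in\mathbb R^N:\ u\cdot\mathbf 1=1,\ u\cdot\mathbf X\ge0\}.$$

Negative coefficients are essential here. However, the sequential method of [15], which builds on [13], reaches only the ordinary simplex. The remainder is explored by a random search from an unspecified prior. Up to an affine map, the extended simplex can be any convex body. This raises two questions. How much harder is sequential learning off the simplex? Which prior should be used?

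We measure hardness by the minimax regret $R_n$ and put $d=N-1$. On the simplex the answer comes from Cover's theory of universal portfolios [6], [7]. By [18] and [25],

$$R_n=\frac d2\ln\frac n{2\pi}+\ln V_N+o(1),\qquad V_N=\frac{\pi^{N/2}}{\Gamma(N/2)}.\tag{1}$$

The proof reduces the market to a race of $N$ horses, a reduction that is special to the simplex. Particular forms of short selling are treated in [8] and [24]. For an arbitrary convex body, the best bound known to us is $d\ln n+O(d)$, obtained from the uniform prior [12]. For the body of $D\times D$ density matrices that bound is $O(D^2\ln n)$ [26], and Li and Tseng [16] recently showed that the exponent of $D$ cannot be lowered.

We extend (1) to every convex body of portfolios and every admissible set of returns with a bounded extended simplex. The number $V_N$ is replaced by an information volume $V$ (Theorem 3). We show that $V\le V_N$ and find all cases of equality (Theorem 1). For fixed $N$, the supremum of $R_n$ over all markets is again given by (1) (Theorem 4). Thus, asymptotically, leaving the simplex costs nothing, even in the constant term. A single prior, depending only on the body, gives the sharp coefficient $d/2$ at all horizons (Theorem 2).

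Our formula resembles Rissanen's for a fixed regular statistical model [19], and the idea of strengthening a prior near the boundary is from [25]. The new difficulties are that the market can choose its model adaptively and that the boundary is arbitrary. We show that the largest available Fisher information is described by ellipses inscribed in the body. These ellipses control the boundary. They also identify the information with a metric of pluripotential theory [1], [5], whose total volume does not depend on the body.

## 2. Kelly problem off the simplex

### 2.1. Markets and designs.

Fix $N\ge2$ and let

$$\Pi=\{u\in\mathbb R^N:u\cdot\mathbf 1=1\},\qquad T=\{y\in\mathbb R^N:y\cdot\mathbf 1=0\}.$$

Interiors, volumes and determinants are $d$-dimensional. We regard $x\in\mathbb R^N$ as the affine function $u\mapsto x\cdot u$ on $\Pi$, with gradient $x'\in T$.

Let $K\subset\Pi$ be a convex body, that is, a compact convex set with nonempty interior. Put $K^*=\{x:x\cdot u\ge0\text{ for all }u\in K\}$. By separation, if $x\cdot z\ge0$ for all $x\in K^*$ and $z\cdot\mathbf 1=t>0$, then $z\in tK$.

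A *market* is a pair $(K,\mathcal X)$, with $\mathcal X\subset K^*\setminus\{0\}$, whose extended simplex

$$\Pi_{\mathcal X}=\{u\in\Pi:x\cdot u\ge0\text{ for all }x\in\mathcal X\}$$

is bounded. Boundedness excludes arbitrage and redundant assets (compare [15, Theorem 4]). We always have $K\subset\Pi_{\mathcal X}$. The inclusion may be strict, which allows for margin requirements. In *Cover's market*, $K$ is the standard simplex and $\mathcal X=[0,\infty)^N\setminus\{0\}$.

A strategy selects $u^j\in K$ after seeing $x^1,\dots,x^{j-1}\in\mathcal X$. Write $p_n(w)=\prod_{j\le n}x^j\cdot w$. The minimax regret is

$$R_n(K,\mathcal X)=\inf_{\text{strategies}}\ \sup_{x^1,\dots,x^n\in\mathcal X}\ \ln\frac{\max_Kp_n}{\prod_{j\le n}x^j\cdot u^j}.$$

A finite nonzero measure $m$ on $\operatorname{int}K$ defines Cover's *mixture strategy*

$$u^j=\frac{\int w\,p_{j-1}(w)\,m(dw)}{\int p_{j-1}\,dm},\qquad\text{for which}\qquad\prod_{j\le n}x^j\cdot u^j=\frac{\int p_n\,dm}{m(K)}.\tag{2}$$

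A *design in* $\mathcal X$ is a finite list $\nu=(x_i)$ of positive multiples of elements of $\mathcal X$ such that $\sum_ix_i=\mathbf 1$. In the inverse problem, designs correspond to finitely supported positive measures satisfying the equations. For $u\in\operatorname{int}K$ the numbers $x_i\cdot u$ form a positive probability vector, with Fisher information

$$I_\nu(u)=\sum_i\frac{x_i'\,x_i'^{\top}}{x_i\cdot u}.$$

Define the *information volume* $V$ by

$$v(u)=\sup_{\nu\text{ in }\mathcal X}\sqrt{\det I_\nu(u)},\qquad V=\int_Kv(u)\,du.$$

Both $R_n$ and the measure $v(u)\,du$ are invariant under affine bijections of $\Pi$.

**Example 1.** Take the $2\times2$ table of [15, Example 1], with $K=\Pi_{\mathcal X}$. In suitable coordinates $(a,b)$, the four values of $u\cdot\mathbf X$ are $a/2$, $(1-a)/2$, $b/2$ and $(1-b)/2$. So $K$ is the unit square. After proportional terms are merged, every design has the form $ta$, $t(1-a)$, $(1-t)b$, $(1-t)(1-b)$. The determinant is largest at $t=1/2$, which gives

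$$v=\tfrac12\,[a(1-a)b(1-b)]^{-1/2},\qquad V=\pi^2/2.$$

Theorem 3 will give $R_n=\ln(\pi n/4)+o(1)$. Cover's market with three assets has the larger regret $\ln n+o(1)$.

### 2.2. Basic properties.

Fix $u\in\operatorname{int}K$ and call $s=x'/(x\cdot u)$ the *score* of $x$. The scores of $K^*\setminus\{0\}$ fill the convex body

$$S_u=\{s\in T:1+s\cdot(w-u)\ge0\text{ for all }w\in K\},$$

which has $0$ in its interior. A design amounts to a finitely supported probability measure on scores with mean zero. Its weights are $x_i\cdot u$ and its covariance is $I_\nu(u)$.

Since $\Pi_{\mathcal X}$ is bounded, $0$ is interior to the convex hull of the scores of $\mathcal X$. Hence there is a design $\nu_0$ in $\mathcal X$ whose gradients span $T$. All its members are at most one on $K$, so $I_{\nu_0}\succeq\sum x_i'x_i'^{\top}$ throughout $\operatorname{int}K$. Therefore $v\ge v_0$ for a constant $v_0>0$.

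Let $K_\delta$ consist of the points of $K$ at distance at least $\delta$ from $\partial K$. For $u\in K_\delta$ all scores have length at most $1/\delta$. Thus

$$|x\cdot w-x\cdot u|\le\frac{|w-u|}{\delta}\,x\cdot u\quad(x\in K^*),\qquad I_\nu(u)\preceq\delta^{-2}\,\mathrm{Id}.\tag{3}$$

In particular, if $|w-u|\le\eta\delta$ with $\eta<1$, then every design satisfies

$$(1+\eta)^{-1}I_\nu(u)\preceq I_\nu(w)\preceq(1-\eta)^{-1}I_\nu(u).\tag{4}$$

So $v$ is continuous on $\operatorname{int}K$.

The following objects depend on $K$ alone. For $y\in T$ put

$$\|y\|_u^2=\sup\{y^\top I_\nu(u)y:\ \nu\text{ a design in }K^*\setminus\{0\}\}.$$

A two-element design $(x,\mathbf 1-x)$ with $x'=y/(|y|\operatorname{diam}K)$ shows that $\|y\|_u\ge|y|/\operatorname{diam}K$. Let $B_u$ be the unit ball of this norm and $B_u^\circ$ its polar. Our basic prior is the measure

$$\Lambda(du)=\frac{du}{\operatorname{vol}B_u}\qquad\text{on }\operatorname{int}K.$$

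**Proposition 1.** *For $u\in\operatorname{int}K$ and $y\in T$ the following are equivalent.*

*(i):* $\|y\|_u\le1$.

*(ii): There is $z\in K$ such that $(x\cdot y)^2\le(x\cdot u)(x\cdot z)$ for all $x\in K^*$.*

*(iii): For some $z$, the possibly degenerate ellipse $\theta\mapsto\frac{u+z}2+\frac{u-z}2\cos\theta+y\sin\theta$ lies in $K$.*

*Proof.* Assume *(i)*. The concave envelope of $s\mapsto(s\cdot y)^2$ on $S_u$ has the value $\|y\|_u^2\le1$ at the interior point $0$. Write a supergradient there as $z-u$. Then

$$(s\cdot y)^2\le1+s\cdot(z-u),\qquad s\in S_u.$$

This is the inequality in *(ii)*. It forces $x\cdot z\ge0$ on $K^*$, so $z\in K$. Conversely, dividing *(ii)* by $x\cdot u$ and summing over a design gives *(i)*.

The value of $x$ on the ellipse is

$$(x\cdot u)\cos^2\tfrac\theta2+2(x\cdot y)\cos\tfrac\theta2\sin\tfrac\theta2+(x\cdot z)\sin^2\tfrac\theta2.$$

These quadratic forms are nonnegative for all $x\in K^*$ exactly when *(ii)* holds. □

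Next we introduce neighborhoods that make sense at boundary points too. For $u\in K$ and $\varepsilon>0$, let $A(u,\varepsilon)$ be the set of $w\in K$ for which some $z\in K$ satisfies

$$(x\cdot u)^2\le(1+\varepsilon)(x\cdot w)(x\cdot z)\quad\text{for all }x\in K^*.\tag{5}$$

Suppose $u$ maximizes $p_n$ on $K$. Multiplying the inequalities (5) and using $p_n(z)\le p_n(u)$, we get

$$p_n(w)\ge e^{-n\varepsilon}\max_Kp_n,\qquad w\in A(u,\varepsilon).\tag{6}$$

The next result is our main estimate.

**Proposition 2.** *Let $K$ be any convex body, $u\in K$ and $0<\varepsilon\le1$.*

*(i): If $w\in A(u,\varepsilon)\cap\operatorname{int}K$, then $\|w-u\|_w\le\sqrt\varepsilon$. Hence $|w-u|\le\sqrt\varepsilon\operatorname{diam}K$.*

*(ii):* $\Lambda(A(u,\varepsilon))\ge(\sqrt\varepsilon/68)^d$.

*Proof.* *(i):* For any design, (5) gives

$$\sum_i\frac{(x_i\cdot(w-u))^2}{x_i\cdot w}=\sum_i\frac{(x_i\cdot u)^2}{x_i\cdot w}-1\le\varepsilon.$$

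*(ii):* The geometric mean is jointly concave, so all the sets $A(u,\varepsilon')$, $\varepsilon'>0$, are compact and convex. They have positive volume because they contain $(u+\varepsilon'K)/(1+\varepsilon')$, as the choice $z=u$ shows.

Let $w\in A(u,\varepsilon')$ with witness $z$, and let $0<t\le1$. Concavity also shows that $(1-t)u+tw\in A(u,t\varepsilon')$, with witness $[(1-t)u+t(1+\varepsilon')z]/(1+t\varepsilon')$. Therefore

$$\operatorname{vol}A(u,17\varepsilon)\le17^d\operatorname{vol}A(u,\varepsilon).\tag{7}$$

Let $G$ be the compact convex set of those $\tilde w\in(1+\varepsilon/2)K$ for which some $\tilde z\in(1+8\varepsilon)K$ satisfies $(x\cdot u)^2\le(x\cdot\tilde w)(x\cdot\tilde z)$ on $K^*$. Since $(1+\varepsilon)(1+8\varepsilon)\le1+17\varepsilon$,

$$G+\tfrac\varepsilon2K\subset(1+\varepsilon)A(u,17\varepsilon).\tag{8}$$

Fix $w\in A(u,\varepsilon)\cap\operatorname{int}K$, with witness $z$. We claim that

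$$w+\sqrt\varepsilon\,B_w\subset G-\tfrac\varepsilon2K.\tag{9}$$

Let $y\in\sqrt\varepsilon B_w$. Proposition 1 supplies $z_1\in K$ with $(x\cdot y)^2\le\varepsilon(x\cdot w)(x\cdot z_1)$ on $K^*$. Put $\tilde w=w+y+\frac\varepsilon2z_1$. For $x\in K^*\setminus\{0\}$ write

$$a=\frac{x\cdot y}{x\cdot w},\qquad r=\frac{x\cdot u}{x\cdot w},\qquad b=\max\{\tfrac12,1+a\}.$$

Then $(x\cdot\tilde w)/(x\cdot w)\ge1+a+a^2/2\ge b$. In particular $\tilde w\in(1+\varepsilon/2)K$. As $|b-1|\le|a|$,

$$\frac{r^2}b=\frac{(r-b)^2}b+2r-b\le4(r-1)^2+4a^2+2r-1-a.$$

Multiply by $x\cdot w$ and use the inequalities defining $z$ and $z_1$. The result is

$$\frac{(x\cdot u)^2}{x\cdot\tilde w}\le x\cdot\tilde z,\qquad\tilde z=4(1+\varepsilon)z-6u+3w+4\varepsilon z_1-y.$$

Thus $x\cdot\tilde z\ge0$ on $K^*$. Also $\tilde z\cdot\mathbf 1=1+8\varepsilon$, so $\tilde z\in(1+8\varepsilon)K$. Hence $\tilde w\in G$, which proves (9).

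By Lemma 1 of the Appendix, $\operatorname{vol}(G-\frac\varepsilon2K)\le2^d\operatorname{vol}(G+\frac\varepsilon2K)$. Together with (7)–(9) this yields

$$\varepsilon^{d/2}\operatorname{vol}B_w\le(2\cdot2\cdot17)^d\operatorname{vol}A(u,\varepsilon).$$

The bound holds for every $w\in A(u,\varepsilon)\cap\operatorname{int}K$. Integrating $1/\operatorname{vol}B_w$ over this set proves *(ii)*. □

### 2.3. Connections with Bedford and Taylor.

Identify $\Pi$ with $\mathbb R^d\subset\mathbb C^d$. The equilibrium measure $e_K$ is the complex Monge–Ampère measure of the Siciak–Zaharjuta extremal function of $K$. We use the following published results.

**(A)** The measure $e_K$ is positive, is carried by $K$, and has mass $(2\pi)^d$. On $\operatorname{int}K$ it has density $d!\operatorname{vol}(E_u^\circ)$, where $E_u$ is the set of $y$ satisfying Proposition 1*(iii)*. The density was found by Bedford and Taylor [1] for symmetric bodies and by Burns, Levenberg, Ma'u and Révész [5] for all convex bodies. The norm with unit ball $E_u$ is called the Baran metric. The method of inscribed ellipses goes back to Sarantopoulos [21].

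**(B)** A Fekete set of degree $q$ consists of $\binom{q+d}d$ points of $K$ maximizing the absolute Vandermonde determinant for polynomials of degree at most $q$. As $q\to\infty$, the uniform probabilities on such sets converge weakly to $(2\pi)^{-d}e_K$ [2].

**(C)** Every origin-symmetric convex body $B\subset\mathbb R^d$ satisfies $\operatorname{vol}B\cdot\operatorname{vol}B^\circ\ge\pi^d/d!$ [14].

Proposition 1 says that $B_u=E_u$. Hence (A) and (C) give

$$\int_K\operatorname{vol}B_u^\circ\,du\le\frac{(2\pi)^d}{d!},\qquad\Lambda\le\pi^{-d}e_K,\qquad\Lambda(K)\le2^d.\tag{10}$$

**Theorem 1.** *Every market satisfies $0<V\le V_N$. Equality $V=V_N$ holds if and only if $K=\Pi_{\mathcal X}$ and this set is a simplex.*

*Proof.* Positivity follows from $v\ge v_0$. Let $\omega_d$ be the volume of the Euclidean unit ball. The ellipsoid with support function $(y^\top I_\nu(u)y)^{1/2}$ lies in $B_u^\circ$. So $\omega_dv(u)\le\operatorname{vol}B_u^\circ$. By (10) and the duplication formula for $\Gamma$,

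$$V\le\frac{(2\pi)^d}{d!\,\omega_d}=V_N.$$

Suppose $V=V_N$. Then $\omega_dv(u)=\operatorname{vol}B_u^\circ$ for almost every $u$; fix such a point. Take designs approaching the supremum $v(u)$, and a weak limit point $\tau$ of their score distributions. It has mean zero and is carried by the closure of the scores of $\mathcal X$. Its covariance ellipsoid lies in $B_u^\circ$ and has the same volume, so the two sets coincide. Thus

$$\int(s\cdot y)^2\,\tau(ds)=\|y\|_u^2,\qquad y\in T.$$

By Proposition 1, for each $y$ there is an affine function $\ell_y$ with $\ell_y(0)=\|y\|_u^2$ and $(s\cdot y)^2\le\ell_y(s)$ on $S_u$. Integration shows that equality holds on the support of $\tau$.

By polarization, the restrictions of affine functions to this support form an algebra. The algebra separates points and has dimension at most $N$, so the support has at most $N$ points. Since the covariance is nonsingular, the support consists of exactly $N$ affinely independent points.

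Let $\beta_1,\dots,\beta_N$ be their barycentric coordinates, and take $y=\nabla\beta_i$. The functions $\beta_i^2-\beta_i$ and $(s\cdot y)^2-\ell_y(s)$ differ by an affine function, and both vanish at the $N$ points. So they are equal, and $0\le\beta_i\le1$ on $S_u$. Consequently $S_u$ is the simplex spanned by the support of $\tau$, and by polarity $K$ is a simplex. The vertices of $S_u$ are limits of scores of $\mathcal X$, which gives $\Pi_{\mathcal X}\subset K$.

Conversely, let $K=\Pi_{\mathcal X}$ be a simplex, which we may take to be the standard one. By polarity, $S_u$ is the closed convex hull of the scores of $\mathcal X$. Its vertices are therefore limits of such scores. Hence designs in $\mathcal X$ approximate the design formed by the $N$ coordinate functions. In the coordinates $u_1,\dots,u_d$ this gives $v(u)\ge(u_1\cdots u_N)^{-1/2}$, whose integral is $V_N$. □

## 3. Sequential solution over the extended simplex

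### 3.1. One strategy for all horizons.

**Theorem 2.** *Let $K$ be any convex body. For every $n$ and all $x^1,\dots,x^n\in K^*\setminus\{0\}$, the mixture strategy with prior $\Lambda$ has regret at most*

$$r_n=\frac d2\ln\Big(1+\frac nd\Big)+6d.$$

*Proof.* By (2), (6), Proposition 2 and (10), the regret is at most $n\varepsilon+d\ln(136/\sqrt\varepsilon)$ for each $\varepsilon\in(0,1]$. Take $\varepsilon=d/(n+d)$ and note that $\ln136<5$. □

**Remark 1.** By (1) and Stirling's formula, the additive term in such a bound must be at least $d/2-O(1)$. So its order is optimal.

### 3.2. The exact regret.

**Theorem 3.** *For every fixed market, as $n\to\infty$,*

$$R_n(K,\mathcal X)=\frac d2\ln\frac n{2\pi}+\ln V+o(1).$$

*For each $\eta>0$ there is a mixture strategy, not depending on $n$, whose regret is at most $R_n+\eta$ for all large $n$.*

We first prove the upper bound, in a form that will be used again. Put $C_d=e\,68^d(2\pi)^{d/2}$ and

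$$m_\delta(du)=v(u)\,du+C_d\,\mathbf 1_{K\setminus K_{2\delta}}(u)\,\Lambda(du).$$

**Proposition 3.** *For $\delta>0$, the mixture strategy with prior $m_\delta$ has regret at most*

$$\frac d2\ln\frac n{2\pi}+\ln\big[V+C_d\Lambda(K\setminus K_{2\delta})\big]+o(1)$$

*on all sequences from $\mathcal X$. The last term depends only on $n$, $d$, $\delta$, $v_0$ and an upper bound for $\operatorname{diam}K$.*

*Proof.* Let $u$ maximize $p=p_n$. By (2) it suffices to show

$$\int p\,dm_\delta\ge(1-o(1))(2\pi/n)^{d/2}p(u).\tag{11}$$

Suppose first that $u\notin K_\delta$. For $n\ge(\operatorname{diam}K/\delta)^2$, Proposition 2*(i)* shows that $A(u,1/n)$ is disjoint from $K_{2\delta}$. By (6) and Proposition 2*(ii)*,

$$\int p\,dm_\delta\ge C_d\,e^{-1}(68\sqrt n)^{-d}p(u)=(2\pi/n)^{d/2}p(u).$$

Now let $u\in K_\delta$, and let $s_j$ be the score of $x^j$ at $u$. The maximum is interior, so $\sum s_j=0$. Hence the vectors $x^j/(n\,x^j\cdot u)$ themselves form a design in $\mathcal X$. Its information $I=\frac1n\sum s_js_j^\top$ therefore satisfies $\det I\le v(u)^2$.

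Put $\eta=n^{-1/4}$ with $n>1$, and let $|y|\le\eta\delta$. Then $|s_j\cdot y|\le\eta$. Taylor's formula for $\ln(1+s_j\cdot y)$ gives

$$p(u+y)\ge p(u)\exp\Big(-\frac{n\,y^\top(I+\eta\,\mathrm{Id})y}{2(1-\eta)^2}\Big).$$

By (4), $v(u+y)\ge(1+\eta)^{-d/2}v(u)$. The Gaussian law with the displayed exponent has $E|y|^2\le d/(n\eta)$. So it assigns mass at most $d\eta/\delta^2$ to the set $|y|>\eta\delta$. It follows that

$$\int p\,dm_\delta\ge p(u)\Big(\frac{2\pi}n\Big)^{d/2}\frac{(1-\eta)^d}{(1+\eta)^{d/2}}\Big(1-\frac{d\eta}{\delta^2}\Big)\frac{v(u)}{\sqrt{\det(I+\eta\,\mathrm{Id})}}.$$

Finally, (3) gives $\det(I+\eta\,\mathrm{Id})\le v(u)^2+d\eta(1+\delta^{-2})^{d-1}$, and $v(u)\ge v_0$. This proves (11). □

*Proof of Theorem 3.* The measure $\Lambda$ is finite and is carried by $\operatorname{int}K$. So $\Lambda(K\setminus K_{2\delta})\to0$ as $\delta\to0$. Both assertions will follow from Proposition 3 once we prove the matching lower bound. For this we use Shtarkov's sum [22] along a tree, as in [17], with a two-stage design of the kind used in [10].

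Fix $0<\eta<1$. By (3) and (4) we can choose finitely many disjoint closed cubes $Q_i\subset\operatorname{int}K$, and designs $\nu_i$ in $\mathcal X$ with nonsingular information, such that

$$\sum_i\int_{Q_i}\sqrt{\det I_{\nu_i}(u)}\,du\ge V-\eta.$$

We take the cubes so small that $x\cdot w\le(1+\eta)\,x\cdot u$ whenever $x\in K^*$ and $u,w$ lie in the same cube.

The probability vector of the design $\nu_0$ determines $u$. So the cubes correspond to disjoint compact sets of probability vectors. By Chebyshev's inequality there are an integer $k$ and a test, based on $k$ independent outcomes of $\nu_0$, that returns $i$ with probability at least $1-\eta$ whenever $u\in Q_i$.

Consider all sequences $\sigma=(\sigma',\sigma'')$ of the following kind. The first $k$ terms $\sigma'$ are outcomes of $\nu_0$. The remaining $n-k$ terms are outcomes of $\nu_i$, where $i$ is the result of the test on $\sigma'$. Let $p_\sigma$ be the product of the corresponding affine functions. The strategy sees the underlying elements of $\mathcal X$; their positive multipliers cancel in the regret.

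Each design sums to $\mathbf 1$. Summing backwards from round $n$ therefore gives $\sum_\sigma\prod_jx^j\cdot u^j=1$ for every strategy. Hence

$$e^{R_n}\ge\sum_\sigma\max_Kp_\sigma\ge(1-\eta)\sum_i\sum_{\sigma''\in\nu_i^{\,n-k}}\max_{Q_i}p_{\sigma''}.\tag{12}$$

For the second inequality, evaluate $p_\sigma$ at a maximizer of $p_{\sigma''}$ on $Q_i$ and sum over the $\sigma'$ that lead to $i$.

The inner sum in (12) equals

$$\int_{Q_i}\sum_{\sigma''}p_{\sigma''}(u)\,\frac{\max_{Q_i}p_{\sigma''}}{\int_{Q_i}p_{\sigma''}}\,du.$$

Fix $u\in Q_i$ and draw $\sigma''$ with probability $p_{\sigma''}(u)$. With probability tending to one, each outcome $x$ of $\nu_i$ occurs at least $(1-\eta)n\,x\cdot u$ times. On that event, throughout $Q_i$,

$$-\nabla^2\ln p_{\sigma''}\succeq\gamma n\,I_{\nu_i}(u),\qquad\gamma=\frac{1-\eta}{(1+\eta)^2}.$$

Expand $\ln p_{\sigma''}$ about its maximizer on $Q_i$. The linear term is nonpositive on $Q_i$, so comparison with a Gaussian integral gives

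$$\frac{\max_{Q_i}p_{\sigma''}}{\int_{Q_i}p_{\sigma''}}\ge\Big(\frac{\gamma n}{2\pi}\Big)^{d/2}\sqrt{\det I_{\nu_i}(u)}.$$

By Fatou's lemma,

$$\liminf_{n\to\infty}(2\pi/n)^{d/2}e^{R_n}\ge(1-\eta)\gamma^{d/2}(V-\eta).$$

Let $\eta\to0$. □

### 3.3. The worst market.

By Theorems 1 and 3, a fixed market eventually has smaller regret than Cover's unless $K=\Pi_{\mathcal X}$ is a simplex. We now allow the market to change with the horizon.

**Theorem 4.** *For fixed $N$, with the supremum taken over all markets in $\mathbb R^N$,*

$$\sup_{(K,\mathcal X)}R_n(K,\mathcal X)=\frac d2\ln\frac n{2\pi}+\ln V_N+o(1).$$

*Proof.* Cover's market gives the lower bound. For the upper bound we may enlarge $\mathcal X$ to $K^*\setminus\{0\}$. By John's theorem we may also assume, in coordinates $w\in\mathbb R^d$, that $K$ lies between the centered balls of radii $1$ and $d$.

The functions $(1\pm w_i/d)/(2d)$ form a design for every such $K$. So $v_0$ can be chosen to depend on $d$ only, and the error term in Proposition 3 is uniform in $K$. By Theorem 1, $V\le V_N$. By Lemma 2 of the Appendix, $\Lambda(K\setminus K_{2\delta})\to0$ uniformly in $K$ as $\delta\to0$. Let $n\to\infty$ and then $\delta\to0$. □

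**Remark 2.** We do not know whether Cover's market is exactly the worst for each finite $n$. For $n=1$ it is, since by the Minkowski–Radon inequality the centroid $z$ of $K$ satisfies $x\cdot u\le N\,x\cdot z$ for $u\in K$ and $x\in K^*$.

## 4. Applications – inverse problems and quantum states

### 4.1. Monte Carlo inverse.

Let $\mathbf X=(X_1,\dots,X_N)$ be nonnegative constraints whose average $\overline X$ is positive almost surely. Assume that their extended simplex $K$ is compact. Take for $\mathcal X$ the support of the law of $\mathbf X/\overline X$, so that $K=\Pi_{\mathcal X}$. The body $K$ and the prior $\Lambda$ are the same for all mutually equivalent working measures. Put $J(u)=E\ln(u\cdot\mathbf X/\overline X)$. By [15, Theorem 3], $J$ has a maximizer $u^*$ on $K$.

**Corollary 1.** *Under these assumptions the following hold for every working measure.*

*(i): Apply (2) with prior $\Lambda$ to independent copies of $\mathbf X$, and let $\bar u_n=\frac1n\sum_{j\le n}u^j$. Then $E[J(u^*)-J(\bar u_n)]\le r_n/n$.*

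*(ii): For $0<\varepsilon\le1$, a single draw $w$ from $\Lambda/\Lambda(K)$ satisfies $J(w)\ge J(u^*)-\varepsilon$ with probability at least $(\sqrt\varepsilon/136)^d$.*

*Proof.* *(i):* Compare with $u^*$ in Theorem 2 and take expectations. Then use the independence of $u^j$ from the $j$th draw, and the concavity of $J$.

*(ii):* For $w\in A(u^*,\varepsilon)$, inequality (5) gives

$$2J(u^*)\le\varepsilon+J(w)+J(z)\le\varepsilon+J(w)+J(u^*).$$

Apply Proposition 2 and (10). □

Part *(i)* needs no search through auxiliary simplexes. Part *(ii)* supplies a prior for random search with a guarantee free of the constraints and of $P$. With the uniform prior the corresponding probability can be of order $\varepsilon^d$, as happens in a horse race with one nearly certain winner. Whether the reciprocal of $X^*$ satisfies all the equations is a separate matter, treated in [15, Theorem 1].

### 4.2. Online learning of quantum states.

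Let $K$ be the set of complex $D\times D$ density matrices, $D\ge2$. Let $\mathcal X$ consist of the functions $\rho\mapsto\operatorname{tr}(M\rho)$ with $M$ positive semidefinite and nonzero. This is the problem studied in [26] and [16]. Here $d=D^2-1$, and designs are measurements with finitely many outcomes.

**Corollary 2.** *For fixed $D$, as $n\to\infty$,*

$$R_n=\frac{D^2-1}2\ln\frac n{D^3}+\kappa_D+o(1),$$

*where $|\kappa_D|\le CD^2$ for an absolute constant $C$. For $D=2$,*

$$R_n=\tfrac32\ln\tfrac n6+\tfrac12\ln\pi+o(1).$$

*Proof.* By Theorem 3 it is enough to estimate $V$. We use Hilbert–Schmidt volume. Let $H(\rho)$ be the Helstrom information matrix. Braunstein and Caves [4] proved that $y^\top Hy=\sup_\nu y^\top I_\nu y$. So $\operatorname{vol}B_\rho^\circ=\omega_d\sqrt{\det H}$. Gill and Massar [10] proved that $\operatorname{tr}(H^{-1}I_\nu)\le D-1$ for every measurement. The arithmetic-geometric mean inequality and (10) now give

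$$V\le(D+1)^{-d/2}V_N\le(C_1/D^3)^{d/2}.\tag{13}$$

Here and below $C_1,C_2$ are absolute constants.

For the lower bound, let $\psi$ be a uniformly distributed unit vector in $\mathbb C^D$. Then $E\psi\psi^*=\mathrm{Id}/D$, and $E(\psi^*y\psi)^2=\operatorname{tr}y^2/(D(D+1))$ for traceless Hermitian $y$. By Carathéodory's theorem, a finitely supported law with weights $\alpha_i$ has the same moments. The matrices $D\alpha_i\psi_i\psi_i^*$ form a design. Whenever $\|\rho-\mathrm{Id}/D\|_{\rm op}\le1/D$, it satisfies

$$y^\top I_\nu(\rho)y\ge\frac D{2(D+1)}\operatorname{tr}y^2\ge\tfrac13\operatorname{tr}y^2.$$

A standard Gaussian traceless Hermitian matrix has operator norm at most $C_2\sqrt D$ with probability at least $1/2$, and its density is at most $1/2$. So the operator norm ball of radius $C_2\sqrt D$ has volume at least one. Rescaling gives $V\ge(3C_2^2D^3)^{-d/2}$. With (13) this proves the first assertion.

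For $D=2$ identify $K$ with the unit ball of $\mathbb R^3$. Given $u$, choose an orthonormal basis $e_1,e_2,e_3$ with $e_1$ parallel to $u$. The design $w\mapsto(1\pm e_i\cdot w)/6$ has $\det I_\nu(u)=3^{-3}(1-|u|^2)^{-1}$. Integration gives $V\ge3^{-3/2}\pi^2$, which matches the first bound in (13). □

**Remark 3.** The coefficient $(D^2-1)/2$ also occurs in the related problem of approximating $\rho^{\otimes n}$ in relative entropy [11]. The identity $\int_K\sqrt{\det H}=V_N$, a special case of Lemma 2*(i)*, is the Bures volume formula of [23].

## 5. Appendix

### 5.1. Lemmas.

The first lemma is a known consequence of the Rogers–Shephard inequality. It was used in Proposition 2.

**Lemma 1.** *For convex bodies $G,L\subset\mathbb R^d$ we have $\operatorname{vol}(G-L)\le2^d\operatorname{vol}(G+L)$.*

*Proof.* The bodies $G-L$ and $G+L$ have the same difference body. By the Brunn–Minkowski inequality, its volume is at least $2^d\operatorname{vol}(G-L)$. By [20], its volume is at most $\binom{2d}d\operatorname{vol}(G+L)\le4^d\operatorname{vol}(G+L)$. □

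The second lemma was used in Theorem 4. The separation argument for Fekete points follows [3]. Related covering estimates for convex bodies are in [9].

**Lemma 2.** *(i): For every convex body, $e_K(\partial K)=0$. Hence $\int_K\operatorname{vol}B_u^\circ\,du=(2\pi)^d/d!$.*

*(ii): As $\delta\to0$, $\Lambda(K\setminus K_\delta)\to0$ uniformly over the convex bodies lying between the centered balls of radii $1$ and $d$ in $\mathbb R^d$.*

*Proof.* *(i):* Let $\{z_i\}$ be a Fekete set of degree $q$. By maximality of the determinant, its Lagrange polynomials satisfy $|\ell_i|\le1$ on $K$. Restrict $\ell_i$ to an ellipse from Proposition 1. Bernstein's inequality for trigonometric polynomials gives

$$|\nabla\ell_i(w)\cdot y|\le q\|y\|_w,\qquad w\in\operatorname{int}K.$$

Let $w\in A(u,\varepsilon)\cap\operatorname{int}K$ and $w_t=(1-t)u+tw$. Since $x\cdot w_t\ge t\,x\cdot w$ on $K^*$, Proposition 2*(i)* gives $\|w-u\|_{w_t}\le\sqrt{\varepsilon/t}$. Integrating over $0<t\le1$, we get

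$$|\ell_i(w)-\ell_i(u)|\le2q\sqrt\varepsilon.$$

Take $\sqrt\varepsilon=1/(5q)$. As $\ell_i(z_i)=1$ and $\ell_i(z_j)=0$ for $j\ne i$, the sets $A(z_i,\varepsilon)\cap\operatorname{int}K$ are disjoint. Each has $\Lambda$-measure at least $(340q)^{-d}$. So for large $q$, at most $(340q)^d\Lambda(K\setminus K_{2\delta})$ Fekete points lie in $K\setminus K_\delta$.

This set is open in $K$ and contains $\partial K$, and there are at least $q^d/d!$ Fekete points in all. By (B),

$$(2\pi)^{-d}e_K(\partial K)\le340^d\,d!\,\Lambda(K\setminus K_{2\delta}).$$

The right side tends to zero with $\delta$. The integral formula now follows from (A).

*(ii):* Let $K^j$ be such bodies and let $\delta_j\to0$. By Blaschke's selection theorem we may assume that $K^j\to K$. Fix $0<t<1$. For large $j$ we have $tK\subset K^j\subset t^{-1}K$ and $t^2K\subset(K^j)_{\delta_j}$.

A smaller body has more designs, and hence larger sets $B_u^\circ$. By (A) and affine invariance,

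$$e_{K^j}(t^2K)\ge e_{t^{-1}K}(t^2K)=e_K(t^3K).$$

By (10), the measure $\Lambda$ of the body $K^j$ therefore gives $K^j\setminus(K^j)_{\delta_j}$ mass at most

$$\pi^{-d}\big[(2\pi)^d-e_K(t^3K)\big].$$

By *(i)* this tends to zero as $t\to1$. □
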